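# Limits of Implicit Bias in Linear Quadratic Control: Catastrophic Extrapolation Below a Critical Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller trained from few initial states can usually fit them in many ways, and one hopes that the implicit bias of policy gradient picks a solution that extrapolates to other initial states. Razin et al. (2024) established such extrapolation for the Linear Quadratic Regulator (LQR) with unpenalized controls, and left the penalized case open. We show that with a penalty there may be no good solution to pick. Consider their Gaussian systems of dimension $D$, trained from one initial state with any sufficiently small control penalty $r>0$. Then *every* minimizer of the training cost incurs cost $e^{\Omega(D)}$ on unseen initial states. This holds for horizons from a small fraction of $D$ up to the critical value $D\big(1+\frac{1+o(1)}{2\log(1/r)}\big)$, beyond which every minimizer extrapolates almost perfectly. For symmetric systems the failure occurs at every $r>0$. In an explicit family it starts at logarithmic horizons and ends at a multiple of $D$ that we compute exactly and that can be arbitrarily large. Finally, for generic systems and horizons up to $D/3$, randomly initialized policy gradient cannot avoid the failure by converging to a suboptimal controller.

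## 1 Introduction

When a training objective has many minimizers, good performance on new data is commonly attributed to the implicit bias of the optimizer. This explanation requires that at least one minimizer performs well.

Razin et al. (2024) studied implicit bias in optimal control through the finite-horizon LQR problem. They trained a linear controller by policy gradient, from initial states that do not span the state space, and tested it on the orthogonal directions. They found that extrapolation is governed by how much the training trajectories explore. In particular, they proved that it becomes perfect for a shift system as the horizon grows, and that the first iteration already yields some extrapolation for Gaussian systems.

Those results assume that controls are free of charge, whereas the usual LQR cost penalizes them. Appendix B of Razin et al. (2024) suggests that a penalty could help. It gives an infinite-horizon example in which one initial state determines the optimal controller. Since the cost of a stabilizing controller converges exponentially fast in the horizon, the authors expect all but very short horizons to behave similarly. They leave the analysis open, which raises the following question.

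> ***Once controls are penalized, does the training cost still have a minimizer that extrapolates?***

We show that the answer changes abruptly at a critical horizon. Below it, over a wide range of horizons, all minimizers have exponentially large cost on unseen initial states, so no implicit bias can help. Above it, all minimizers are exponentially close to optimal. We locate the transition for Gaussian systems with a small penalty, and for a family of stable diagonal systems with an arbitrary penalty. In both cases the problem is noiseless and fully actuated. Both cases also admit a perfectly extrapolating minimizer when the penalty is zero, and when the horizon is infinite.

Two parts of the analysis may be useful elsewhere. One is a sharp estimate of how quickly the optimal closed loop of a random system stops exploring new directions. The other is a proof that, for generic systems and horizons up to a third of the dimension, every suboptimal critical point of the cost from a single initial state is a strict saddle.

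**Paper organization.** Section 2 discusses earlier work, and Section 3 defines the setting. Section 4 states the results with proof sketches, and Section 5 concludes. Full proofs are in Appendix A.

## 2 Related Work

Standard guarantees for policy gradient in LQR assume initial states that excite every direction (Fazel et al., 2018; Zhang & Başar, 2023). Apart from Razin et al. (2024), the closest work without this assumption is Liu (2026). It shows, in continuous time and with infinite horizon, that gradient flow can reach the boundary of the stabilizing set. There the optimal controller still minimizes the training cost, and the failure belongs to the optimization path. Our lower bounds apply to all minimizers. A recent worst-case study (arXiv:2612.24277) constructs unstable systems whose optimal finite-horizon trajectories are exponentially large. In our examples the optimal trajectories decay. Song et al. (2020) studied overfitting in LQR caused by irrelevant observation features, which are absent here.

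In supervised learning, test error can peak near the interpolation threshold (Belkin et al., 2019), and fitting label noise can be catastrophic (Mallinar et al., 2022). In our setting the role of noise is played by the behavior of the optimal controls near the end of the horizon.

Several ingredients of our proofs are known. The splitting of an optimal trajectory into forward and backward decaying parts is classical (Wilde & Kokotović, 1972; Ferrante & Ntogramatzidis, 2005). So is the use of polynomial and rational approximation to bound Krylov matrices and Gramians (Olshevsky, 2016; Beckermann & Townsend, 2017). We use the Hessenberg model of a Gaussian matrix (see Chen et al., 2023), and a power series change of variables in the spirit of Voiculescu (1994). Testing a Hessian along unexcited directions appears in Zheng et al. (2022), and our argument for avoiding strict saddles follows Lee et al. (2019).

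## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or sequence, and for the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$. For a polynomial $p$ of degree $j$, let $p^\#(z)=z^jp(1/z)$, and let $\|p\|_1$ be the sum of the absolute values of its coefficients.

### 3.1 Policy Gradient With a Control Penalty

We adopt the setting of Razin et al. (2024), with an orthogonal input matrix $B$ and state cost $Q=I$, but take the control cost to be $R=rI$ with $r>0$. Replacing the controller $K$ by $BK$, we may assume $B=I$. For $A,K\in\mathbb R^{D\times D}$, write $M=A+K$. The cost of horizon $H\ge1$ from an initial state $v$ is
$$J(K;v)=\sum_{h=0}^H\Big(\|M^hv\|^2+r\|KM^hv\|^2\Big).$$
Training uses one unit vector $x_0$, and $J(K):=J(K;x_0)$ is the *training cost*. Policy gradient iterates $K\mapsto K-\eta\nabla J(K)$, and gradient flow is its continuous version $\dot K=-\nabla J(K)$.

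### 3.2 Quantifying Extrapolation

Let $J(K;\mathcal U)$ be the average cost over an orthonormal basis $\mathcal U$ of $x_0^\perp$. The *cost measure* of Razin et al. (2024) is
$$\mathcal E(K)=J(K;\mathcal U)-\inf_{K'}J(K';\mathcal U).$$
To avoid assuming that the training cost attains its infimum, we work with sequences.

**Definition 1.** A sequence $(K_t)$ is *minimizing* if $J(K_t)\to\inf J$. Let $\mathcal E_{\rm best}$ be the infimum of $\liminf_t\mathcal E(K_t)$ over minimizing sequences, and let $\mathcal E_{\rm worst}$ be the supremum of $\limsup_t\mathcal E(K_t)$.

Every minimizer $K$ satisfies $\mathcal E_{\rm best}\le\mathcal E(K)\le\mathcal E_{\rm worst}$. At $r=0$, the controller $-A$ shows that $\mathcal E_{\rm best}=0$.

### 3.3 Quantifying Exploration

The Riccati equation
$$P=I+rA^\top P(P+rI)^{-1}A$$
has a unique positive definite solution (Anderson & Moore, 2007). It satisfies $I\preceq P\preceq I+rA^\top A$. Set
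$$G=(P+rI)^{-1},\qquad N=rGA,\qquad K_*=N-A .$$
Then $K_*$ is the optimal infinite-horizon controller, and its closed loop $N$ has spectral radius below one. With $y_h=N^hx_0$, define
$$\sigma^2=\lambda_{\min}\Big(\sum_{h\ge0}y_hy_h^\top\Big),\qquad \tau=\|y_{H+1}\| .$$
Thus $\sigma$ measures exploration of the least visited direction, and $\tau$ is the size of the state when the horizon ends.

Except in Theorem 3, we assume $\|N\|\le\nu<1$. Such a $\nu$ exists when $r\|A\|<1$. It also exists for every symmetric $A$, because $P$ and $N$ are then functions of $A$. Unless stated otherwise, constants $c,C>0$ depend only on $r$, $\nu$ and an upper bound on $\|A\|$. They may change between lines and never depend on $D$ or $H$.

## 4 Analysis of Extrapolation

### 4.1 Intuition: Fitting the End of the Horizon Forces Expansion

Near the end of the horizon, control effort has little time to pay off, so the best control sequence departs from the feedback $K_*$. Its trajectory is
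$$x^\circ_h=N^hw+W(N^\top)^{H+1-h}\xi, \tag{1}$$
where $w\approx x_0$, the matrix $W$ is bounded, and $\|\xi\|$ is of order $\tau$. The first term decays in $h$. The second is tiny, but it grows exponentially in $h$.

A controller trained from one initial state has enough freedom to reproduce (1). Suppose that some linear combination of consecutive states nearly cancels the decaying term. By linearity, the closed loop must move that combination as the growing term moves. It therefore expands exponentially a vector in the span of the training states. The outcome depends on whether the terminal effect $\tau$ is large enough to dominate in weakly explored directions.

### 4.2 Extrapolation at Long Horizons

When $\tau$ is smaller than the exploration of every direction, all minimizers extrapolate.

**Proposition 1.** *If $\sigma>0$ and $\tau\le c\sigma$, then every minimizing sequence satisfies $\limsup_t\|K_t-K_*\|\le C\tau/\sigma$, and*
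$$\mathcal E_{\rm worst}\le C\big(\tau^2/\sigma^2+\nu^{2H}\big).$$

*Proof sketch (proof in Appendix A.2).* A controller that does as well as $K_*$ has a trajectory within $C\tau$ of $(y_h)$. This determines the controller up to $C\tau/\sigma$. ∎

For the shift example in Appendix B of Razin et al. (2024), $N$ is $\nu$ times a cyclic shift and $x_0=e_1$, so $\tau/\sigma\le\nu^{H+2-D}$. This confirms their expectation for that example once $H-D$ is large. In that example, however, the first $D$ states are exactly orthogonal. We now turn to systems in which they are nearly dependent.

### 4.3 Catastrophic Extrapolation in Symmetric Setting

**Proposition 2.** *Let $r>0$, let $A\ne0$ be symmetric, and let $\nu=\|N\|$. Let $e$ be a unit eigenvector of $A$ with $\|Ne\|=\nu$. For every $H<D$,*
$$\mathcal E_{\rm best}\ge \frac{c\,\langle e,x_0\rangle^2}{D}\exp(cH)-C .$$

*Proof sketch (proof in Appendix A.4).* A real spectrum admits monic polynomials of degree $j$ that are exponentially smaller than $\nu^j$ on it. Such a polynomial supplies the cancellation described in Section 4.1. ∎

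For $H\ge D$ the trajectory has more states than dimensions, and exact interpolation is in general impossible. The failure nevertheless persists, and in the following family we can say exactly when it ends.

Fix $r>0$ and $0<a<b<1$, and let
$$A=\operatorname{diag}(a_1,\dots,a_D),\qquad a_i=a+(b-a)\,i/D,\qquad x_0=D^{-1/2}(1,\dots,1)^\top .$$
The scalar Riccati equation gives $N=\operatorname{diag}(\lambda(a_i))$, where $\lambda(t)\in(0,1)$ solves $\lambda+1/\lambda=t+(1+1/r)/t$. Put $\nu=\lambda(b)$ and
$$F(s)=\frac1{b-a}\int_a^b\log\frac{1-\lambda(s)\lambda(t)}{|\lambda(s)-\lambda(t)|}\,dt,\qquad \alpha_c=\frac{\max_{s\in[a,b]}F(s)}{\log(1/\nu)} .$$

**Theorem 1.** *For every $\epsilon>0$ there are $c,C>0$, depending on $a,b,r,\epsilon$, such that for all sufficiently large $D$:*

- *if $C\log D\le H\le(\alpha_c-\epsilon)D$, then $\mathcal E_{\rm best}\ge e^{cH}$;*
- *if $H\ge(\alpha_c+\epsilon)D$, then $\mathcal E_{\rm worst}\le e^{-cH}$.*

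*Proof sketch (proof in Appendix A.4).* Below the threshold, the decaying part of (1) can be reproduced to accuracy far better than $\tau$ using only $(1-\kappa)D$ dimensions, for some $\kappa>0$. The other dimensions can then fit the growing part. Minimizers must do at least as well, so the argument of Proposition 2 applies to them. Above the threshold, $\tau\ll\sigma$. ∎

The integrand exceeds $\log(1/\nu)$, so $\alpha_c>1$. Moreover, $\alpha_c\to\infty$ as $a\to b$. These systems are stable without any control, and the zero controller has $\mathcal E(0)\le1/(1-b^2)$.

### 4.4 Catastrophic Extrapolation in Typical Setting

We next consider the random systems of Theorem 1 in Razin et al. (2024). Define
$$\varphi(\alpha)=\tfrac12\big(\alpha+(1-\alpha)\log(1-\alpha)\big),\qquad
\Phi_r(\alpha)=\begin{cases}\varphi(\alpha),&0\le\alpha\le1,\\[2pt] \tfrac12-(\alpha-1)\log(1/r),&\alpha>1.\end{cases}$$
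For $r<1$, the function $\Phi_r$ rises from $0$ to $1/2$ on $[0,1]$. It then falls, and crosses zero at $\alpha=1+\frac1{2\log(1/r)}$.

**Theorem 2.** *Let $x_0$ be any unit vector, and let $A$ have independent $\mathcal N(0,1/D)$ entries. For every $\epsilon\in(0,1/2)$ there is $r_0>0$ such that, for every fixed $r\in(0,r_0]$, the following hold simultaneously for all $H$, with probability tending to one as $D\to\infty$:*

- *if $\Phi_r(H/D)\ge\epsilon$, then $\mathcal E_{\rm best}\ge\exp\big((1-\epsilon)\,\Phi_r(H/D)\,D\big)$;*
- *if $\Phi_r(H/D)\le-\epsilon$, then $\mathcal E_{\rm worst}\le e^{-\epsilon D}$.*

*Proof sketch (proof in Appendix A.5).* We show that $\|y_h\|\approx r^h$, while the distance of $y_h$ from the span of the earlier states is about $r^he^{-D\varphi(h/D)}$. Although $N/r$ is close to $A$ in norm, that does not control such small quantities. We instead compare the density of $N/r$ with the Gaussian density, one Hessenberg coordinate at a time. ∎

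At $H=D$, for example, every minimizer has cost measure at least $e^{(1-\epsilon)D/2}$, however small the fixed penalty is.

### 4.5 Policy Gradient Does Not Escape

Policy gradient could conceivably avoid these lower bounds by converging to a suboptimal critical point. We rule this out for $H\le D/3$.

**Theorem 3.** *Fix $r>0$, a unit vector $x_0$ and $H\le D/3$. For Lebesgue almost every $A$, each critical point of $J$ with positive semidefinite Hessian is a global minimizer. For such $A$:*

- *from almost every initial controller, gradient flow either converges to a global minimizer or satisfies $\mathcal E(K_t)\to\infty$;*
- *for all but finitely many $\eta>0$, and from almost every initial controller, policy gradient can converge only to a global minimizer.*

*Proof sketch (proof in Appendix A.6).* The trajectory of a suboptimal critical point obeys a short linear recurrence. If the Hessian is positive semidefinite, the trajectory remains optimal when the recurrence is allowed an additional root. A dimension count shows that this coincidence has measure zero. ∎

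**Corollary 1.** *In the setting of Theorem 2, suppose that $H\le D/3$ and $\varphi(H/D)\ge\epsilon$. Draw the initial controller independently of $A$ from any density. With probability tending to one, gradient flow satisfies*
$$\liminf_{t\to\infty}\mathcal E(K_t)\ge e^{(1-\epsilon)\varphi(H/D)D}.$$

**Limitations.** (i) Theorem 2 needs a small penalty. It locates the critical horizon from both sides, but we do not prove that the exponent in its lower bound is attained. (ii) Theorem 3 covers only $H\le D/3$. It allows arbitrarily small random initializations, but says nothing about the particular initialization $K=0$. (iii) The training cost of $K_*$ is within $C\tau^2$ of the infimum. Our lower bounds therefore concern training to exponentially high accuracy, and do not exclude success through early stopping or explicit regularization.

## 5 Conclusion

The assumption of unpenalized controls in Razin et al. (2024) cannot be removed, even for their Gaussian systems and an arbitrarily small penalty. With a penalty, minimizing the training cost can force the controller to imitate the end of the horizon, which makes it exponentially bad elsewhere. In both families that we analyzed, the failure ends when the final state becomes smaller than the exploration of the least visited direction.

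Charging the terminal cost $x_{H+1}^\top Px_{H+1}$ makes $K_*$ a minimizer again, by Equation (3) below, but requires knowing the solution. It remains open how much extrapolation early stopping can retain, and where the critical horizon lies for Gaussian systems with a large penalty.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.
- Anderson, B. D. O. and Moore, J. B. *Optimal Control: Linear Quadratic Methods*. Dover, 2007.
- Bai, Z. D. and Yin, Y. Q. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Relat. Fields*, 73, 1986.
- Beckermann, B. and Townsend, A. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.
- Belkin, M., Hsu, D., Ma, S., and Mandal, S. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116, 2019.
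- Ben Arous, G. and Zeitouni, O. Large deviations from the circular law. *ESAIM Probab. Stat.*, 2:123–134, 1998.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Chen, T., Greenbaum, A., and Trogdon, T. GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. arXiv:2303.02042, 2023.
- Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- Ferrante, A. and Ntogramatzidis, L. Employing the algebraic Riccati equation for a parametrization of the solutions of the finite-horizon LQ problem: the discrete-time case. *Systems Control Lett.*, 54, 2005.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.
- Liu, K. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.
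- Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M., and Nakkiran, P. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
- Olshevsky, A. Eigenvalue clustering, control energy, and logarithmic capacity. *Systems Control Lett.*, 96, 2016.
- *Performance estimation reveals worst-case limitations of finite-horizon LQR*. arXiv:2612.24277, 2026.
- Razin, N., Alexander, Y., Cohen-Karlik, E., Giryes, R., Globerson, A., and Cohen, N. Implicit bias of policy gradient in linear quadratic control: extrapolation to unseen initial states. *ICML*, 2024. arXiv:2402.07875.
- Song, X., Jiang, Y., Tu, S., Du, Y., and Neyshabur, B. Observational overfitting in reinforcement learning. *ICLR*, 2020.
- Voiculescu, D. The analogues of entropy and of Fisher's information measure in free probability theory, II. *Invent. Math.*, 118, 1994.
- Wilde, R. and Kokotović, P. A dichotomy in linear control theory. *IEEE Trans. Automat. Control*, 17, 1972.
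- Zhang, X. and Başar, T. Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144, 2023.
- Zheng, Y., Sun, Y., Fazel, M., and Li, N. Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control. *CDC*, 2022.

## A Deferred Proofs

**Additional notation.** For a sequence $x=(x_0,\dots,x_{H+1})$, let
$$\mathcal L(x)=\sum_{h=0}^H\Big(\|x_h\|^2+r\|x_{h+1}-Ax_h\|^2\Big).$$
Then $c\|x\|^2\le\mathcal L(x)\le C\|x\|^2$, and $J(K)=\mathcal L(x^K)$ for $x^K_h=M^hx_0$. Let $x^\circ$ minimize $\mathcal L$ among all sequences starting at $x_0$. Every such sequence satisfies
$$\mathcal L(x)=\mathcal L(x^\circ)+\mathcal L(x-x^\circ). \tag{2}$$
A sequence $s$ *obeys* a polynomial $q=\sum_iq_iz^i$ if $\sum_iq_is_{h+i}=0$ for all admissible $h$. We write $\mathcal R_q$ for the space of infinite real sequences obeying $q$. Its dimension is $\deg q$.

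### A.1 The Optimal Trajectory

Let $W_H=\sum_{k=0}^HN^kG(N^\top)^k$ and $W=W_\infty$. Both have norm at most $C$.

**Lemma 1.**

1. *If $x$ starts at $x_0$ and $\mathcal L(x)\le\mathcal L(y)+\zeta^2$ with $\zeta\ge0$, then $\|x-y\|\le C(\tau+\zeta)$. Also,*
$$x_0^\top Px_0-C\tau^2\le\mathcal L(x^\circ)\le\mathcal L(y)\le x_0^\top Px_0 .$$
2. *Equation (1) holds with $\xi=Px^\circ_{H+1}$ and $w=x_0-W(N^\top)^{H+1}\xi$. Moreover,*
$$x^\circ_{h+1}-Nx^\circ_h=G(N^\top)^{H-h}\xi,\qquad (P^{-1}-W_H)\xi=y_{H+1},\qquad c\tau\le\|\xi\|\le C\tau .$$

*Proof.* Put $f_h=x_{h+1}-Nx_h$. Completing the square with the Riccati equation and telescoping gives
$$\mathcal L(x)=x_0^\top Px_0+\sum_{h=0}^Hf_h^\top G^{-1}f_h-x_{H+1}^\top Px_{H+1}. \tag{3}$$
For a sequence $d$ with $d_0=0$, it follows that
$$\mathcal L(y+d)-\mathcal L(y)=\mathcal L(d)-2y_{H+1}^\top Pd_{H+1}\ge c\|d\|^2-C\tau\|d\|.$$
Together with (3) at $x=y$, this proves part 1.

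For part 2, regard $f_0,\dots,f_H$ as free variables, so that $x_{H+1}=y_{H+1}+\sum_hN^{H-h}f_h$. Stationarity of (3) gives $f_h=G(N^\top)^{H-h}\xi$, and hence $P^{-1}\xi=y_{H+1}+W_H\xi$. This implies $\tau\le C\|\xi\|$, while part 1 gives $\|\xi\|\le C\tau$. Finally, since $W-NWN^\top=G$, the right side of (1) has the same initial state and the same $f_h$ as $x^\circ$. ∎

### A.2 Proof of Proposition 1

Along a minimizing sequence, Lemma 1 gives $\|x^K-y\|\le C\tau+o(1)$. Let $X=[x^K_0,\dots,x^K_H]$. Since $\sum_{h>H}\|y_h\|^2\le C\tau^2$, eventually
$$\lambda_{\min}(XX^\top)^{1/2}\ge\sigma-C\tau-o(1)\ge\sigma/2 .$$
The columns of $(K-K_*)X$ are $(x^K_{h+1}-y_{h+1})-N(x^K_h-y_h)$. Therefore $\|K-K_*\|\le C\tau/\sigma+o(1)$.

If the constant $c$ in the hypothesis is small enough, then eventually $\|M\|\le(1+\nu)/2$. For every unit vector $v$, Equation (3) then gives $J(K;v)\le v^\top Pv+C\|K-K_*\|^2$. By Lemma 1 with $v$ in place of $x_0$, every controller costs at least $v^\top Pv-C\nu^{2H}$ from $v$. Averaging over $v\in\mathcal U$ completes the proof. ∎

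### A.3 A General Lower Bound

We use a standard fact about Blaschke products. Let $q$ be real and monic, with all roots in the open unit disc, and put $b_q=q/q^\#$. Then, for every vector $v$,
$$\operatorname{dist}_{\ell^2}\big((v^\top y_h)_{h\ge0},\mathcal R_q\big)^2=\sum_{h\ge0}\big(v^\top N^hb_q(N)x_0\big)^2. \tag{4}$$
To see this, identify sequences with power series. The space $\mathcal R_q^\perp$ is the closed span of the $z^hq$. Since $q^\#$ has no zeros in the closed disc and $|b_q|=1$ on the circle, the functions $z^hb_q$ form an orthonormal basis of it.

Let $\delta$ be the supremum of $\limsup_t\|x^{K_t}-x^\circ\|$ over minimizing sequences.

**Lemma 2.** *If $H<D$, then $\delta=0$. If $H\ge D$, $m\ge0$, and $q$ is as above with degree $D-1-m$, then*
$$\delta\le C\big(\|b_q(N)x_0\|+\nu^m\tau\big).$$

*Proof.* By (2), $\delta\le C\|\tilde x-x^\circ\|$ for every $\tilde x$ in the closure of $\{x^K\}_K$.

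If $H<D$, an arbitrarily small perturbation of $x^\circ_1,\dots,x^\circ_H$ makes the first $H+1$ states independent. A linear map can then send each of them to its successor. Hence $x^\circ$ lies in the closure.

Let $H\ge D$. Any sequence that starts at $x_0$ and obeys a polynomial of degree exactly $D$ lies in the closure. Indeed, perturb $x_1,\dots,x_{D-1}$ so that the first $D$ states form a basis, and extend by the recurrence. The linear map sending these $D$ states to their successors generates the whole sequence.

Project each coordinate of $(y_h)_{h\ge0}$ onto $\mathcal R_q$ to obtain $\tilde y$. By (4), $\|\tilde y-y\|\le C\|b_q(N)x_0\|$. Define
$$\tilde x_0=x_0,\qquad \tilde x_h=\tilde y_h\quad(1\le h\le H+1-m),\qquad \tilde x_h=x_h^\circ\quad(h>H+1-m).$$
Lemma 1 gives $\|x^\circ_h-y_h\|\le C\nu^{H+1-h}\tau$. So $\|\tilde x-x^\circ\|$ satisfies the claimed bound.

It remains to show that $\tilde x$ is in the closure. Let $\psi_t(z)=zq(z)(1-tz)^m$, and consider the constraints
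$$\sum_{i=0}^D(\psi_t)_i\,x_{h+i}=0,\qquad 0\le h\le H+1-D .$$
They are linearly independent for every $t$, and they do not involve $x_0$. At $t=0$ they involve only times $1,\dots,H+1-m$, so $\tilde x$ satisfies them. The orthogonal projection of $\tilde x$ onto their solution space therefore starts at $x_0$ and tends to $\tilde x$ as $t\to0$. For $t\ne0$, the degree of $\psi_t$ is exactly $D$. ∎

**Lemma 3.** *Let $p$ be a real polynomial of degree $j\in\{1,\dots,H\}$, and put $k=H+1-j$. Suppose that $\omega=\|p^\#(N^\top)\xi\|>0$, and define*
$$\vartheta=\nu^k+\frac{\|p(N)x_0\|+\|p\|_1(\delta+\nu^H\tau)}{\omega}.$$
*Then $\mathcal E_{\rm best}\ge c/(D\vartheta^2)-C$.*

*Proof.* Consider a controller in a minimizing sequence, and put $v=p(M)x_0=\sum_ip_ix^K_i$. By (1),
$$\sum_ip_ix^\circ_i=p(N)w+W(N^\top)^kp^\#(N^\top)\xi .$$
Since $\|w-x_0\|\le C\nu^H\tau$, we get $\|v\|\le C\omega\vartheta+o(1)$. On the other hand,
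$$(M-N)M^{k-1}v=\sum_ip_i\big(x^K_{i+k}-Nx^K_{i+k-1}\big).$$
With $x^\circ$ in place of $x^K$, the right side equals $Gp^\#(N^\top)\xi$ by Lemma 1, and so has norm at least $c\omega$. Writing $L=\max_{0\le h\le H}\|M^h\|\ge1$, we obtain
$$c\omega\le2L\|v\|+2\|p\|_1\|x^K-x^\circ\|\le L\big(C\omega\vartheta+o(1)\big).$$
Thus $\liminf L\ge c/\vartheta$. Finally,
$$(D-1)J(K;\mathcal U)+J(K)\ge\sum_{h=0}^H\|M^h\|_F^2\ge L^2, \tag{5}$$
and both $\inf J$ and $\inf J(\cdot\,;\mathcal U)$ are at most $\|P\|$. ∎

### A.4 Proofs of Proposition 2 and Theorem 1

**Proposition 2.** Let $\mu=|\langle e,x_0\rangle|$, which we may assume is positive. The vector $e$ is an eigenvector of $P^{-1}-W_H$, so Lemma 1 gives $|\langle e,\xi\rangle|\ge c\mu\nu^{H+1}$. Take
$$p(z)=z^{j-2l}(z^2-\nu^2/2)^l .$$
The spectrum of $N$ lies in $[-\nu,\nu]$, and $Ne=\pm\nu e$. Hence
$$\|p(N)\|\le\nu^j2^{-l},\qquad \|p\|_1\le(3/2)^l,\qquad \omega\ge c\mu\nu^{H+1}(1-\nu^4/2)^l .$$
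Using $\tau\le\nu^{H+1}$, we obtain
$$\vartheta\le\nu^k+\frac C\mu\Big(\nu^{-k}(2-\nu^4)^{-l}+3^l\big(\delta\nu^{-H}+\nu^H\big)\Big).$$
Suppose that, for some constant $c_1>0$,
$$\delta\le\nu^He^{-c_1H}. \tag{6}$$
Choose $l=\lfloor c_2H\rfloor$ and $k=\lceil c_3H\rceil$, first taking $c_2\le1/4$ sufficiently small and then $c_3\le1/4$ sufficiently small. Then $2l\le j$ and $\vartheta\le Ce^{-cH}/\mu$, so Lemma 3 gives the stated bound. For $H<D$, condition (6) holds because $\delta=0$. ∎

**Theorem 1.** Here $\mu=D^{-1/2}$, so Proposition 2 covers $C\log D\le H<D$.

Write $\lambda_i=\lambda(a_i)$ and $d_{il}=|\lambda_i-\lambda_l|/(1-\lambda_i\lambda_l)$. The function $\lambda$ is smooth with $\lambda'>0$ on $[a,b]$. So the integrand defining $F$ is $-\log|s-t|$ plus a continuous function, and $F$ is continuous. Comparing sums with integrals gives, uniformly in $i$,
$$\sum_{l\ne i}\log(1/d_{il})=DF(a_i)+o(D). \tag{7}$$
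For small $\kappa>0$, the terms with $|l-i|\le\kappa D$ contribute $O(\kappa\log(1/\kappa))D$ to this sum.

Let $D\le H\le(\alpha_c-\epsilon)D$. Put $m=\lfloor\kappa D\rfloor$, and let $\mathcal I$ index the $m+1$ grid points nearest to a maximizer of $F$. Take $q=\prod_{l\notin\mathcal I}(z-\lambda_l)$. Then $b_q(\lambda_i)=0$ for $i\notin\mathcal I$. For small fixed $\kappa$ and large $D$, Equation (7) gives
$$\|b_q(N)x_0\|\le\max_{i\in\mathcal I}\prod_{l\notin\mathcal I}d_{il}\le\nu^{(\alpha_c-\epsilon/2)D}.$$
Lemma 2 now yields (6), and the preceding proof gives the lower bound.

For the upper bound, let $\Sigma=\sum_{h\ge0}y_hy_h^\top$. This is the Gram matrix of the sequences $(D^{-1/2}\lambda_i^h)_{h\ge0}$. Thus $(\Sigma^{-1})_{ii}^{-1/2}$ is the distance of the $i$th sequence from the span of the others. By (4), this distance is at least $D^{-1/2}\prod_{l\ne i}d_{il}$. From $\sigma^{-2}\le\operatorname{tr}\Sigma^{-1}$ and (7), we get $\sigma\ge\nu^{\alpha_cD}e^{-o(D)}$. For $H\ge(\alpha_c+\epsilon)D$, this gives $\tau/\sigma\le e^{-cH}$, and Proposition 1 applies. ∎

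### A.5 Proof of Theorem 2

By rotation invariance, take $x_0=e_1$. Every matrix can be conjugated, by an orthogonal matrix fixing $e_1$, to upper Hessenberg form with subdiagonal entries $\beta_1,\dots,\beta_{D-1}\ge0$. We use three known facts about the Gaussian matrix $A$.

- **(F1)** The entries of its Hessenberg form are independent, and $\sqrt D\beta_k$ has the chi distribution with $D-k$ degrees of freedom. This follows from successive Householder reflections. Chen et al. (2023, Section 4) give the complex version of the argument.
- **(F2)** For every fixed $k$, almost surely $\limsup_D\|A^k\|\le k+1$ (Bai & Yin, 1986).
- **(F3)** Its empirical eigenvalue distribution satisfies a large deviation principle at speed $D^2$, with a good rate function that vanishes only at the circular law (Ben Arous & Zeitouni, 1998). Hence, for each $\theta<1$, its spectral radius is at most $\theta$ with probability at most $e^{-c(\theta)D^2}$ for large $D$, where $c(\theta)>0$.

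**Lemma 4.** *Let $T=N/r$, and let $\beta_k$ be the subdiagonal entries of its Hessenberg form. For every $\epsilon'>0$ and every sufficiently small fixed $r$, with probability tending to one, $\|A\|\le5/2$ and:*

1. *$|\log(\beta_1\cdots\beta_j)+D\varphi(j/D)|\le\epsilon'D$ for all $0\le j<D$;*
2. *$\big|\log\|T^he_1\|\big|\le\epsilon'(D+h)$ for all $h\ge0$.*

*Proof.* In this proof, $O(\cdot)$ hides absolute constants, and $\mathcal B_s$ is the operator norm ball of radius $s$. By (F2), $A\in\mathcal B_{5/2}$ with probability tending to one.

*Step 1: inverting the map from $A$ to $T$.* For a matrix variable $S$, iterate
$$\Pi\mapsto I+rS^\top(\Pi^2+r\Pi)S$$
starting from $\Pi=I$. The iterates are noncommutative polynomials in $S,S^\top$, with nonnegative coefficients that do not decrease along the iteration. At the scalar value $S=8$, they stay below $1+400r$ for small $r$. So they converge on $\mathcal B_8$ to a positive definite $\Pi(S)$, and
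$$\Psi(S):=(\Pi(S)+rI)S=S+\sum_{\mathsf w}c_{\mathsf w}\,\mathsf w(S,S^\top),\qquad \sum_{\mathsf w}c_{\mathsf w}8^{|\mathsf w|}=O(r).$$
Here the sum is over words $\mathsf w$ of length $|\mathsf w|$, and $c_{\mathsf w}\ge0$.

Substitution shows that $\Pi(S)$ solves the Riccati equation for $A=\Psi(S)$. That system therefore has $T=S$, and so $\Psi$ is injective. On $\mathcal B_6$, the map $\Psi-\mathrm{id}$ has size and Lipschitz constant $O(r)$. By the contraction principle, $\Psi(\mathcal B_3)\supseteq\mathcal B_{5/2}$. Thus $A\in\mathcal B_{5/2}$ implies $T\in\mathcal B_3$, $A=\Psi(T)$ and $\|T-A\|=O(r)$.

*Step 2: the density.* Define
$$\Gamma(S)=\log\det d\Psi(S)-\tfrac D2\big(\|\Psi(S)\|_F^2-\|S\|_F^2\big).$$
Let $\mathbb Q$ have density $e^\Gamma\mathbf 1_{\mathcal B_6}$ with respect to the Gaussian law. By change of variables, $\mathbb Q$ has total mass at most one, and for every Borel set $E$,
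$$\mathbb P(A\in\mathcal B_{5/2},\ T\in E)\le\mathbb Q(E\cap\mathcal B_3). \tag{8}$$
We claim that, for some $\kappa=O(r)$, everywhere on $\mathcal B_6$,
$$|\Gamma|\le\kappa D^2,\qquad |\partial\Gamma/\partial S_{il}|\le\kappa D . \tag{9}$$

As an operator on matrices with the Frobenius norm, $d\Psi-\mathrm{id}$ has norm at most $\sum c_{\mathsf w}|\mathsf w|6^{|\mathsf w|-1}=O(r)$. Together with $\|\Psi(S)-S\|=O(r)$, this gives the first bound.

For the second, let $\Delta=e_ie_l^\top$. The derivative $\partial_\Delta d\Psi$ is a sum over words and ordered pairs of positions. Each term has the form $Z\mapsto c_{\mathsf w}L_1ZL_2$ or $Z\mapsto c_{\mathsf w}L_1Z^\top L_2$, where one of $L_1,L_2$ has rank at most one. Such a term has rank at most $D$ and norm at most $c_{\mathsf w}6^{|\mathsf w|-2}$. Hence
$$\partial_\Delta\log\det d\Psi=\operatorname{tr}\big((d\Psi)^{-1}\partial_\Delta d\Psi\big)=O(rD).$$
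The derivative of the remaining term of $\Gamma$ is
$$-D\langle\Psi(S)-S,\Delta\rangle-D\langle\Psi(S),(d\Psi-\mathrm{id})\Delta\rangle .$$
This is also $O(rD)$, because $(d\Psi-\mathrm{id})\Delta$ has nuclear norm $O(r)$. This proves (9).

*Step 3: the subdiagonal.* Both $\Gamma$ and the balls are invariant under orthogonal conjugation, so we may compute in the model (F1). Fix all entries except $\beta=\beta_k$, and put $n=D-k$. If some value of $\beta$ gives a matrix in $\mathcal B_3$, then that value lies in $[0,3]$, and all of $[0,3]$ gives matrices in $\mathcal B_6$. On this range, the conditional $\mathbb Q$-density $f$ of $\log\beta$ satisfies
$$\big|(\log f)'-(n-D\beta^2)\big|\le\kappa D\beta .$$

Put $b_\pm=\sqrt{n/D+\kappa^2/4}\pm\kappa/2$, so that $Db_\pm^2\mp\kappa Db_\pm=n$. For $s\ge0$, we get
$$(\log f)'\ge n(1-e^{-s})\ \text{ if }\beta\le b_-e^{-s},\qquad (\log f)'\le-n(1-e^{-s})\ \text{ if }\beta\ge b_+e^s .$$
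Let $\Delta_k$ be the distance from $\log\beta$ to $[\log b_-,\log b_+]$. Translate each tail by $s$ towards this interval. This shows that, conditionally on $\beta\le3$, the event $\Delta_k\ge2s$ has probability at most $2\exp(-ns(1-e^{-s}))$. Integrating in $s$ gives
$$\int_{\mathcal B_3}\Delta_k\,d\mathbb Q=O(n^{-1/2}).$$
By (8) and Markov's inequality, $\sum_k\Delta_k\le D^{3/4}$ with probability tending to one.

Furthermore, $|\log b_\pm-\frac12\log(n/D)|\le\frac\kappa2\sqrt{D/n}$, and these bounds sum over $n$ to at most $\kappa D$. Since
$$\tfrac12\sum_{k\le j}\log(1-k/D)=-D\varphi(j/D)+O(\log D),$$
part 1 follows.

*Step 4: powers.* Choose $k$ with $k+2\le e^{\epsilon'k}$. By (F2) and $\|T-A\|=O(r)$, for small $r$ we have $\|T^k\|\le k+2$ with probability tending to one. Then $\|T^h\|\le3^ke^{\epsilon'h}$ for all $h$.

For the lower bound, take $r$ small enough that $\kappa<c(e^{-\epsilon'})$. By (F3), (8) and (9), the spectral radius of $T$ exceeds $e^{-\epsilon'}$ with probability tending to one. The law of $T$ is invariant under orthogonal conjugation, so we may replace $e_1$ by an independent uniform unit vector. With probability tending to one, its inner product with a leading unit left eigenvector has modulus at least $1/D$. This gives $\|T^he_1\|\ge e^{-\epsilon'h}/D$ for all $h$. ∎

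**Completing the proof.** Work on the event of Lemma 4, with $\nu=3r$, and put $\Lambda=\log(1/r)$ and $\Phi=\Phi_r(H/D)$. Here $o(D)$ denotes a term whose ratio to $D$ can be made arbitrarily small, uniformly in $H\le2D$, by taking $r$ small and then $D$ large.

Let $\pi_j$ be the characteristic polynomial of the leading $j\times j$ block of the Hessenberg form of $N$. Its roots have modulus at most $\nu$. In the Hessenberg basis, $\pi_j(N)x_0=r^j\beta_1\cdots\beta_j\,e_{j+1}$. Hence, for $0\le j<D$,
$$\|\pi_j(N)x_0\|=r^je^{-D\varphi(j/D)+o(D)},\qquad \tau=r^He^{o(D)}, \tag{10}$$
$$\|\pi_j\|_1\le(1+\nu)^D=e^{o(D)},\qquad \|\pi_j^\#(N)^{-1}\|\le(1-\nu^2)^{-D}=e^{o(D)}. \tag{11}$$

Suppose that $\Phi\ge\epsilon$, so that $H\le2D$. Choose
$$m=\Big\lfloor\frac{\Phi D}{2\Lambda}\Big\rfloor,\qquad j=\min(H,D-1)-m,\qquad p=q=\pi_j .$$
Since $\varphi(\alpha)\le\alpha/2$, we have $m\le\min(H,D)/(4\Lambda)$. So $j\ge1$ and $m=o(D)$. By (10) and the continuity of $\varphi$,
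$$\frac{\|p(N)x_0\|}{\tau}=e^{\Lambda m-\Phi D+o(D)}=e^{-\Phi D/2+o(D)},\qquad \nu^m=e^{-\Phi D/2+o(D)} .$$
Lemma 2 and (11) give $\delta\le\tau e^{-\Phi D/2+o(D)}$. Lemma 1 and (11) give $\omega\ge\tau e^{-o(D)}$. As $H+1-j$ and $H$ are both at least $m$, we conclude that $\vartheta\le e^{-\Phi D/2+o(D)}$. Lemma 3 yields $\mathcal E_{\rm best}\ge e^{\Phi D-o(D)}$, which proves the first claim.

Now let $Y=[y_0,\dots,y_{D-1}]$. In the Hessenberg basis, the columns of $Y^{-1}$ are the coefficient vectors of $\pi_j/\|\pi_j(N)x_0\|$. By (10) and (11),
$$\sigma\ge\|Y^{-1}\|^{-1}\ge r^De^{-D/2-o(D)}.$$
The smallest $H$ with $\Phi\le-\epsilon$ lies in $(D,2D]$, and there $\tau/\sigma\le e^{-\epsilon D+o(D)}$. The same bound holds for larger $H$, because $\tau$ decreases. Proposition 1 proves the second claim. ∎

### A.6 Proof of Theorem 3

Suppose that $K$ is a critical point with positive semidefinite Hessian, and that its trajectory $x=x^K$ differs from $x^\circ$. We show that this is possible only for a null set of matrices $A$.

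Let $V$ be the span of all $x_h=M^hx_0$, and put $k=\dim V\ge1$. Let $\chi$ be the monic polynomial of least degree with $\chi(M)x_0=0$. Its degree is $k$.

*Step 1: optimality under a longer recurrence.* Put $u_h=x_{h+1}-Ax_h=Kx_h$ and $\gamma_h=\frac12\partial\mathcal L/\partial x_h$. Explicitly,
$$\gamma_h=x_h+ru_{h-1}-rA^\top u_h\quad(1\le h\le H),\qquad \gamma_{H+1}=ru_H .$$
The vector polynomial $\gamma(z)=\sum_{h=1}^{H+1}\gamma_hz^h$ is nonconstant, since $x\ne x^\circ$. The chain rule gives
$$\nabla J(K)=2\sum_{h=0}^Hg_hx_h^\top,\qquad g_h=\sum_{i=h+1}^{H+1}(M^\top)^{i-1-h}\gamma_i .$$
The polynomial $g(z)=\sum_{h=0}^Hg_hz^h$ is the quotient in the division
$$\gamma(z)=(zI-M^\top)g(z)+\text{constant}. \tag{12}$$
In particular, $g\neq0$. Criticality means that $\chi$ divides every coordinate of $g$. Hence $k\le H<D$.

The nonzero space $V^\perp$ is invariant under $M^\top$. So its complexification contains some $v\ne0$ with $M^\top v=\mu v$. Fix $i$ and let $\Delta=e_iv^\top$. Moving $K$ along the real or imaginary part of $\Delta$ leaves the trajectory unchanged, and with it $J$ and $\gamma$. Since the Hessian is positive semidefinite, it annihilates $\Delta$.

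Differentiate (12) along $\Delta$. By uniqueness of the quotient, the derivative of $g$ is
$$v\;e_i^\top\frac{g(z)-g(\mu)}{z-\mu}.$$
This polynomial must be divisible by $\chi$ for every $i$. As $\chi$ also divides $g$, it divides the constant $g(\mu)$, which is therefore zero. So $(z-\mu)\chi$ divides $g$.

Let $\psi$ be $\chi$ times the real minimal polynomial of $\mu$. Since $g/\chi$ is real, $\psi$ divides $g$. Its degree $n$ satisfies $k<n\le H$. By (12), $\gamma$ is constant modulo $\psi$. Hence $\sum_{h\ge1}s_h\gamma_h=0$ for every $s$ in
$$\mathcal R^0_\psi=\{s\in\mathcal R_\psi:s_0=0\}.$$
Define $\bar x(s)=\sum_{h=0}^Hs_hx_h$ and $\bar u(s)=\sum_{h=0}^Hs_hu_h$, and let $s^+_h=s_{h+1}$. These equations then read
$$rA^\top\bar u(s)=\bar x(s)+r\bar u(s^+)\qquad\text{for all }s\in\mathcal R_\psi^0 . \tag{13}$$

*Step 2: a rank inequality.* Let $m=\dim(V+AV)-k$ and $\ell=\dim\bar u(\mathcal R_\psi^0)$. We claim that $m\le\ell$.

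Every $s\in\mathcal R_\chi$ has the form $s_h=\zeta^\top x_h$ for some vector $\zeta$, and then $\zeta^\top\bar x(s)=\sum_{h\le H}s_h^2$. So $\bar x$ is injective on $\mathcal R_\chi$, and its kernel in $\mathcal R_\psi$ has dimension at most $n-k$.

Let $\mathcal N$ be the kernel of $\bar u$ in $\mathcal R^0_\psi$. Its dimension is $n-1-\ell$. Since $V$ is invariant under $M$, the space
$$V'=\{v\in V:Kv\in V\}=\{v\in V:Av\in V\}$$
has dimension $k-m$. For $s\in\mathcal N$ we have $K\bar x(s)=0$, and (13) gives $K\bar x(s^+)=-\bar x(s)/r\in V$. Thus $\bar x$ maps $\mathcal N+\mathcal N^+$ into $V'$.

If $\mathcal N\ne0$, it cannot be shift invariant, because all its members start with zero. Hence $\dim(\mathcal N+\mathcal N^+)\ge n-\ell$, and so $k-m\ge(n-\ell)-(n-k)$. This is the claim. If $\mathcal N=0$, then $\ell=n-1\ge k\ge m$.

*Step 3: counting dimensions.* We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998). Fix $\chi$, $\psi$ and $m\le\ell$. Let both $x_0$ and the ambient dimension $d\ge2k$ vary.

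Let $\mathcal Z_d$ be the set of pairs $(A,X)\in\mathbb R^{d\times d}\times\mathbb R^{d\times k}$ with the following properties. The matrix $X=[x_0,\dots,x_{k-1}]$ has rank $k$. Its extension by the recurrence $\chi$, with $u_h=x_{h+1}-Ax_h$, satisfies (13) and has the given values of $m$ and $\ell$.

For $s\in\mathcal R_\chi$ with $s_0=0$, Equation (13) says that $x$ minimizes the strictly convex function $\mathcal L$ among sequences that start at $x_0$ and obey $\chi$. Thus $(A,x_0)$ determines $X$, and
$$\dim\mathcal Z_d\le d^2+d. \tag{14}$$

We now count in a second way, choosing $X$ and $Y=AX$ first. The vectors $\bar x(s)$ and $\bar u(s)$ are fixed linear combinations of the columns of $[X,Y]$. The conditions on $A$ become
$$AX=Y,\qquad A^\top U=Z,$$
where the columns of $U$ and $Z$ are such combinations and $\operatorname{rank}U=\ell$. This linear system is solvable exactly when $Y^\top U=X^\top Z$ and $\ker U\subseteq\ker Z$. Its solution space then has dimension $(d-k)(d-\ell)$.

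The solvability and rank conditions depend only on the Gram matrix of $[X,Y]$. They define a semialgebraic set $\mathcal G$ of Gram matrices of rank $k+m$, which does not depend on $d$. We may assume that $\mathcal G$ is nonempty. The matrices $[X,Y]$ with a given Gram matrix in $\mathcal G$ form a Stiefel manifold, of dimension $(k+m)d-\binom{k+m+1}2$. Therefore
$$\dim\mathcal Z_d-d^2=(m-\ell)d+\dim\mathcal G+k\ell-\binom{k+m+1}{2}.$$
Since $m\le\ell$, the right side is nonincreasing in $d$. Applying (14) at $d=2k$ gives $\dim\mathcal Z_D\le D^2+2k$.

The pair $(\chi,\psi/\chi)$ has $n$ real parameters, and there are finitely many choices of $k,n,m,\ell$. So the exceptional pairs $(A,x_0)$ lie in a semialgebraic set of dimension at most
$$D^2+2k+n\le D^2+3H-2<D^2+D .$$
They therefore form a null set. They are also invariant under $(A,x_0)\mapsto(OAO^\top,tOx_0)$, for orthogonal $O$ and $t\ne0$. By Fubini's theorem, the exceptional $A$ form a null set for every $x_0\ne0$. For all other $A$, a critical point with positive semidefinite Hessian has trajectory $x^\circ$, and so is a global minimizer.

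*Step 4: dynamics.* Gradient flow exists for all positive times, since $\|K_t-K_0\|_F^2\le tJ(K_0)$. Let $\Theta$ be either its time-one map or the policy gradient update. This map is analytic. Its Jacobian determinant is not identically zero, except possibly for finitely many $\eta$ in the second case. So preimages of null sets are null.

At a suboptimal critical point, the derivative of $\Theta$ is symmetric and has an eigenvalue greater than one. Let $E_+$ be the span of its eigenvectors with eigenvalue of modulus greater than one. Consider two orbits in a sufficiently small closed ball around the point. Suppose that their difference has an $E_+$ component at least as large as its $E_+^\perp$ component. By continuity of the derivative, this property persists, and the $E_+$ component grows geometrically. The points whose orbits stay in the ball thus form a closed set that meets each translate of $E_+$ at most once. This set is null.

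Countably many such open balls cover the suboptimal critical points. Taking preimages under iterates of $\Theta$, we find that almost no orbit converges to one of them. This proves the claim for policy gradient.

Finally, a gradient flow trajectory of a real analytic function either converges to a critical point or tends to infinity in norm (Łojasiewicz's theorem; see Absil et al., 2005). In the second case, (5) and $J(K_t)\le J(K_0)$ imply $\mathcal E(K_t)\to\infty$. This proves Theorem 3, and Corollary 1 follows by combining it with Theorem 2. ∎
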